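# Exact Convolutional Filtering on Sampled Manifolds at a Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph filters on a sampled manifold approximate manifold filters when the bandwidth of the Gaussian edge weights tends to zero. Shrinking the bandwidth removes a bias, but it slows convergence. In this paper, we ask on which manifolds the bias can instead be removed, at a fixed bandwidth, by redesigning the frequency response. We prove a dichotomy: this is possible either for at most one bandwidth or for all but countably many. The second case occurs exactly when the chords of the manifold satisfy two identities, and bandlimited filters then converge at rate $n^{-1/2}$ in every dimension. We classify these manifolds among curves, surfaces and hypersurfaces. In small codimension, under a nondegeneracy condition at one point, we show that they are precisely the Stiefel manifolds of Euclidean Jordan algebras. Examples include the manifold of poses of any rigid point cloud, and manifolds that are not even locally homogeneous.

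## 1. Introduction

Signals on a manifold are usually processed through a graph built on $n$ sampled points. Wang, Ruiz and Ribeiro [1] define manifold filters from the Laplace-Beltrami (LB) operator and run the same filters on a graph with Gaussian weights of bandwidth $\epsilon$. In dimension $d$, with $\epsilon=n^{-1/(d+4)}$, they give an error bound of order $n^{-1/(2d+8)}$.

The graph filter need not have the same coefficients as the manifold filter, and in the experiments of [1] the coefficients are learned. A bias that only moves eigenvalues can be undone by changing the frequency response. On a round sphere, for instance, the Gaussian kernel has the spherical harmonics as eigenfunctions, so the bandwidth never has to shrink. We ask which other manifolds have this property.

**Contributions.** We call a bandwidth *exact* if graph filters of that fixed bandwidth can reproduce every manifold filter as $n\to\infty$. We characterize, in all dimensions and codimensions, the manifolds with more than one exact bandwidth, and obtain the rate $n^{-1/2}$ on them (Theorem 1). We construct such manifolds from Jordan algebras (Theorem 2) and show that there are no others with a nondegenerate second fundamental form (Theorem 3). Hypersurfaces, curves and surfaces are classified without any nondegeneracy assumption (Theorem 4).

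**Related Works.** Convergence rates for graph Laplacians and their filters have been developed further in [2–5], always with a bandwidth tending to zero. For a fixed kernel, convergence at rate $n^{-1/2}$ is classical [6, 7], but the limit is an integral operator. To our knowledge, the manifolds on which this operator generates the manifold filters have not been determined before.

The first of our chord identities was studied for hypersurfaces by Boas [8] and for curves by Chen, Kim and Kim [9]. On rotation groups, it expresses conservation of energy for the discrete top of Moser and Veselov [10]. The manifolds in Theorem 2 are known from harmonic analysis [11, 12] and isoparametric geometry [13, 14]. What is new here is their exactness and the converse.

Two proofs build on earlier ideas. Theorem 3 uses a version of Fubini's characterization of quadrics, following the strategy of Landsberg [15] and of Landsberg and Robles [16], who treat codimension two. Theorem 4 bounds curvature at complex infinity, as Soukhanov [17] does for diffusion operators on Euclidean domains. We prove the versions that we need.

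## 2. Preliminary definitions

Throughout, $\mathcal M\subset\mathbb R^N$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. Its normalized volume measure is $\mu$.

### 2.1. Graph signal processing: filters on sampled manifolds

Let $x_1,\dots,x_n$ be independent samples from $\mu$. Following [1], the graph $\mathbf G_n$ has weights $k_\epsilon(x_i,x_j)/n$, where
$$k_\epsilon(x,y)=\epsilon^{-1}(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/4\epsilon}.$$
The graph Laplacian and its continuous counterpart are
$$[\mathbf L_n^\epsilon\mathbf u]_i=\frac1n\sum_jk_\epsilon(x_i,x_j)(u_i-u_j),\qquad \mathbf L^\epsilon f(x)=\int k_\epsilon(x,y)\big(f(x)-f(y)\big)\,d\mu(y).$$
Graph signals have the norm $\|\mathbf u\|_{\mathbf G_n}^2=\frac1n\sum_iu_i^2$, and $\mathbf P_nf=(f(x_i))_i$ is the sampling operator. A *graph filter* is a matrix $g(\mathbf L_n^\epsilon)$, where $g$ is a real function.

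### 2.2. Manifold signal processing: filters and extrinsic geometry

Let $\mathcal L=-\Delta$ be the LB operator, with eigenspaces $E_\lambda$. A *manifold filter* $\mathbf h(\mathcal L)$ acts on $E_\lambda$ as multiplication by a real number $\hat h(\lambda)$, where $\hat h(\lambda)\to0$ as $\lambda\to\infty$. This includes every filter $\int_0^\infty\tilde h(t)e^{-t\mathcal L}dt$ with an integrable impulse response. A filter or a signal is *bandlimited* if it involves only finitely many eigenspaces.

We write $\Pi_x$ for the orthogonal projection onto $T_x\mathcal M$, $\mathrm{II}$ for the second fundamental form, and $H_x=\operatorname{tr}\mathrm{II}_x=\Delta x$ for the mean curvature vector.

## 3. Exactness of filtering on sampled manifolds

We first reduce the filtering question to geometry, and then solve the geometric problem in several ranges of dimension.

### 3.1. Exact bandwidths

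**Definition 1 (Exactness).** A bandwidth $\epsilon>0$ is *exact* if, for every manifold filter, there are real functions $g_n$ such that
$$\|g_n(\mathbf L_n^\epsilon)\mathbf P_nf-\mathbf P_n\mathbf h(\mathcal L)f\|_{\mathbf G_n}\to0\quad\text{in probability, for all }f\in L^2(\mathcal M).$$
The $g_n$ may depend on $\mathcal M$ and on the sample, but not on $f$. The manifold is *exact* if it has at least two exact bandwidths.

**Theorem 1.** *The following are equivalent.*

*(a) $\mathcal M$ is exact.*

*(b) All but countably many bandwidths are exact.*

*(c) For all $x,y\in\mathcal M$,*
$$|\Pi_x(x-y)|=|\Pi_y(x-y)|\qquad\text{and}\qquad\langle H_x+H_y,\,x-y\rangle=0.\tag{1}$$

*In this case $\mathcal M$ is real analytic and lies on a sphere, and its LB eigenfunctions are restrictions of polynomials. For every $\epsilon$ outside a countable set, one can take $g_n=g$ continuous, deterministic and independent of $n$. If the filter is bandlimited, $g$ can be chosen so that*
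$$\mathbb E\,\|g(\mathbf L_n^\epsilon)\mathbf P_nf-\mathbf P_n\mathbf h(\mathcal L)f\|_{\mathbf G_n}^2\le\frac Cn\|f\|^2\quad\text{for all }f\in L^2(\mathcal M),\tag{2}$$
*with $C$ independent of $n$ and $f$. For an arbitrary filter and signals in a fixed band, (2) holds with a polynomial $g$.*

*Proof.* See Appendix A.1.

The first identity in (1) says that every chord meets $\mathcal M$ at equal angles at its two ends. If (1) fails, then at every bandwidth but at most one, no choice of coefficients reproduces even the filter $\tilde h(t)=e^{-t}$.

The order in (2) cannot be improved. Consider the filter $f\mapsto\int f\,d\mu$. Any graph filter multiplies the empirical mean by $g_n(0)$, so the signal $f=1$ forces $g_n(0)\to1$. The central limit theorem then gives an error of order at least $n^{-1/2}$ for every nonzero signal of mean zero.

### 3.2. Exact manifolds of small codimension

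The sphere suggests that exactness comes from a transitive symmetry group. The following construction uses no group.

**Definition 2 (Jordan-Stiefel manifold).** Let $\mathcal J$ be a linear space of symmetric $N\times N$ matrices that contains the identity and is closed under squaring. Let $x_0\in\mathbb R^N$ satisfy $Sx_0\ne0$ for all nonzero $S\in\mathcal J$. A *Jordan-Stiefel manifold* is a connected component, of positive dimension, of
$$\Sigma=\{x\in\mathbb R^N:\ \langle Sx,x\rangle=\langle Sx_0,x_0\rangle\text{ for all }S\in\mathcal J\}.$$

**Theorem 2.** *Every Jordan-Stiefel manifold is a compact submanifold of codimension $\dim\mathcal J$, and it is exact.*

*Proof.* See Appendix A.2.

By the classification of Euclidean Jordan algebras and their representations [11, 12], these manifolds are products of components of two kinds of sets:

- $\{X\in\mathbb F^{m\times r}:X^*X=D\}$, with $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $D$ positive definite;
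- $\{x:|x|=R,\ \langle S_ax,x\rangle=t_a\text{ for all }a\}$, with anticommuting symmetric involutions $S_a$ and $|t|<R^2$.

For the converse, Theorem 1 allows us to assume that $\mathcal M$ lies in the unit sphere. Let $c=N-d-1\ge1$. Let $q_1,\dots,q_c$ be the components of the second fundamental form of $\mathcal M$ in the sphere at $x$, viewed as quadratic forms on $T_x\mathcal M\otimes\mathbb C\cong\mathbb C^d$.

**Definition 3 (Regular point).** The point $x$ is *regular* if
$$\dim\{v\in\mathbb C^d:\ q(v)=0,\ \operatorname{rank}dq(v)<c\}<d-c.$$

When $N\le2d$, a generic tuple of quadratic forms has this property, by Bertini's theorem. A sufficient condition is that every nonzero real combination of the $q_\alpha$ has rank at least $4c$. Indeed, nonzero complex combinations then have rank at least $2c$, so the union of their kernels has dimension at most $(c-1)+(d-2c)$.

**Theorem 3.** *Let $\mathcal M$ lie in the unit sphere and have at least one regular point. Then $\mathcal M$ is exact if and only if it is a Jordan-Stiefel manifold.*

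*Proof.* See Appendix A.3.

### 3.3. Exact hypersurfaces, curves and surfaces

In the dimensions that arise in shape analysis, exactness does force symmetry.

**Theorem 4.** *(i) A hypersurface with even one exact bandwidth is a round sphere.*

*(ii) Let $d\le2$, with $N$ arbitrary. Then $\mathcal M$ is exact if and only if the isometries of $\mathbb R^N$ that preserve $\mathcal M$ act transitively on it.*

*Proof.* See Appendix A.4.

Thus the exact surfaces are the equivariantly embedded round spheres, round projective planes and flat tori. On a closed surface in $\mathbb R^3$ other than a round sphere, every fixed bandwidth leaves a bias that no frequency response removes.

## 4. Examples

**Poses of a rigid point cloud.** Let the columns of a nonzero matrix $Y\in\mathbb R^{m\times p}$, $m\ge2$, be the points of a cloud, and let $\mathcal M=\{RY:R\in SO(m)\}$. Write $Y=X_0W$, where $X_0$ has full column rank and $W$ has orthonormal rows. The linear isometry $X\mapsto XW$ identifies $\mathcal M$ with a component of $\{X:X^\top X=X_0^\top X_0\}$. This is a Jordan-Stiefel manifold for the maps $X\mapsto XS$ with $S$ symmetric. Hence every pose manifold is exact.

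Rotation invariance alone does not explain this. For a generic cloud in $\mathbb R^3$, the metric is that of an asymmetric top. It is not bi-invariant, so invariant kernels need not commute with $\mathcal L$.

**An exact manifold that is not locally homogeneous.** For $m\ge2$, let
$$\mathcal Q_m=\{x=(u,v)\in\mathbb H^m\times\mathbb H^m:\ |u|^2+|v|^2=1,\ u^*v=0\}.$$
Every point can be joined to the sphere $\{v=0\}$, so $\mathcal Q_m$ is connected. For $p\in\mathbb H$, the map $S_p(u,v)=(v\bar p,up)$ is symmetric, with $S_p^2=|p|^2\,\mathrm{Id}$ and $\langle S_px,x\rangle=2\operatorname{Re}(\bar p\,u^*v)$. Therefore $\mathcal Q_m$ is a Jordan-Stiefel manifold of dimension $d=8m-5$, and it is exact. Its shape operators in the sphere have rank at least $8m-10$, so its points are regular when $m\ge4$.

The inhomogeneity of $\mathcal Q_m$ is known [13, 14] and quick to check. Let $a,b$ range over $\{1,i,j,k\}$. The shape operators $A_a=-\Pi_xS_a\Pi_x$ are traceless, by (6) below. The Gauss equation gives
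$$\mathrm{Ric}(w,w)=(d-1)|w|^2-\sum_a|A_aw|^2=(d-5)|w|^2+\sum_{a\ne b}\langle w,S_aS_bx\rangle^2.$$
The vectors $S_aS_bx$, $a\neq b$, span the tangent subspace $\{(u\alpha,v\beta):\alpha,\beta\in\operatorname{Im}\mathbb H\}$. Hence $\mathrm{Ric}-(d-5)\,\mathrm{Id}$ has rank 6 where $u,v\ne0$, and rank 3 where $v=0$.

## 5. Conclusions

We characterized the manifolds on which graph filters with a generic fixed bandwidth reproduce all manifold filters. On them, bandlimited filtering converges at rate $n^{-1/2}$. The corrected response and the constant in (2) depend on the manifold, the bandwidth and the filter.

Two questions remain open. In codimension at least two, we have not excluded a manifold with a single exact bandwidth. In dimension at least three, the criterion (1) applies to manifolds without a regular point, but we do not list its solutions among them.

## References

[1] Z. Wang, L. Ruiz, A. Ribeiro, "Convolutional filtering on sampled manifolds," arXiv:2211.11058.

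[2] Z. Wang, L. Ruiz, A. Ribeiro, "Geometric graph filters and neural networks: Limit properties and discriminability trade-offs," arXiv:2305.18467.

[3] S. Armstrong, R. Venkatraman, "Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds," arXiv:2312.08149.

[4] X. Cheng, N. Wu, "Learning manifold diffusion semigroups from graph transition matrices," arXiv:2605.25383.

[5] E. Bae, W. Polonik, "First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds," arXiv:2611.13623.

[6] V. Koltchinskii, E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli* 6, 2000.

[7] U. von Luxburg, M. Belkin, O. Bousquet, "Consistency of spectral clustering," *Ann. Statist.* 36, 2008.

[8] H. P. Boas, "Spheres and cylinders: A local geometric characterization," *Illinois J. Math.* 28, 1984.

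[9] B.-Y. Chen, D.-S. Kim, Y. H. Kim, "New characterizations of W-curves," *Publ. Math. Debrecen* 69, 2006.

[10] J. Moser, A. P. Veselov, "Discrete versions of some classical integrable systems and factorization of matrix polynomials," *Comm. Math. Phys.* 139, 1991.

[11] J.-L. Clerc, "Représentations d'une algèbre de Jordan, polynômes invariants et harmoniques de Stiefel," *J. Reine Angew. Math.* 423, 1992.

[12] J. Faraut, A. Korányi, *Analysis on Symmetric Cones*, Oxford, 1994.

[13] D. Ferus, H. Karcher, H. F. Münzner, "Cliffordalgebren und neue isoparametrische Hyperflächen," *Math. Z.* 177, 1981.

[14] Z. Tang, W. Yan, "Isoparametric foliation and a problem of Besse on generalizations of Einstein condition," *Adv. Math.* 285, 2015.

[15] J. M. Landsberg, "Differential-geometric characterizations of complete intersections," *J. Differential Geom.* 44, 1996.

[16] J. M. Landsberg, C. Robles, "Fubini's theorem in codimension two," arXiv:math/0509227.

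[17] L. Soukhanov, "On the phenomena of constant curvature in the diffusion-orthogonal polynomials," arXiv:1409.5332.

## A. Appendix

Put $\rho(x,y)=|x-y|^2/2$ and
$$\chi_1=|\Pi_x(x-y)|^2-|\Pi_y(x-y)|^2,\qquad\chi_2=\langle H_x+H_y,x-y\rangle.$$
We have $\nabla_x\rho=\Pi_x(x-y)$ and $\Delta_x\rho=d+\langle H_x,x-y\rangle$. Hence, for every smooth $F$,
$$\chi_1=|\nabla_x\rho|^2-|\nabla_y\rho|^2,\qquad\chi_2=(\Delta_x-\Delta_y)\rho,\qquad(\Delta_x-\Delta_y)F(\rho)=F''(\rho)\chi_1+F'(\rho)\chi_2.\tag{3}$$
So (1) holds if and only if every integral operator with a kernel $F(\rho)$ commutes with $\mathcal L$.

### A.1. Proof of Theorem 1

**Sampling error.** Let $k_0=\max k_\epsilon$. Both $\mathbf L_n^\epsilon$ and $\mathbf L^\epsilon$ have spectrum in $[0,2k_0]$. Give random graph signals the Hilbert norm $(\mathbb E\|\cdot\|_{\mathbf G_n}^2)^{1/2}$. Then $\mathbf P_n$ is an isometry into this space, and $\mathbf L_n^\epsilon$ is a self-adjoint operator on it.

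Given $x_1$, the variables $Z_j=k_\epsilon(x_1,x_j)(f(x_1)-f(x_j))$, $j\ge2$, are independent with mean $m=\mathbf L^\epsilon f(x_1)$. Therefore
$$\mathbb E\Big[\Big(\frac1n\sum_{j\ge2}Z_j-m\Big)^2\,\Big|\,x_1\Big]=\frac{n-1}{n^2}\operatorname{Var}(Z_2\mid x_1)+\frac{m^2}{n^2}\le\frac1n\mathbb E[Z_2^2\mid x_1].$$
Thus $R_n=\mathbf L_n^\epsilon\mathbf P_n-\mathbf P_n\mathbf L^\epsilon$ has operator norm at most $k_0\sqrt{2/n}$. Duhamel's formula reads
$$e^{it\mathbf L_n^\epsilon}\mathbf P_n-\mathbf P_ne^{it\mathbf L^\epsilon}=i\int_0^te^{i(t-s)\mathbf L_n^\epsilon}R_ne^{is\mathbf L^\epsilon}ds.$$
For $g\in C_c^\infty(\mathbb R)$, written as $g(a)=\int\check g(t)e^{ita}dt$, it gives
$$\|g(\mathbf L_n^\epsilon)\mathbf P_n-\mathbf P_ng(\mathbf L^\epsilon)\|\le k_0\sqrt{2/n}\int|t\,\check g(t)|\,dt.\tag{4}$$
By uniform approximation, the left side tends to zero for every continuous $g$.

**(a) implies (c).** Let $\epsilon$ be exact, and take $\hat h(\lambda)=1/(1+\lambda)$. Let $\phi\in E_\lambda$ and $\psi\in E_{\lambda'}$ with $\lambda\neq\lambda'$. The matrix $g_n(\mathbf L_n^\epsilon)$ is symmetric and commutes with $\mathbf L_n^\epsilon$, so
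$$\langle g_n(\mathbf L_n^\epsilon)\mathbf P_n\phi,\ \mathbf L_n^\epsilon\mathbf P_n\psi\rangle_{\mathbf G_n}=\langle\mathbf L_n^\epsilon\mathbf P_n\phi,\ g_n(\mathbf L_n^\epsilon)\mathbf P_n\psi\rangle_{\mathbf G_n}.$$
Pass to the limit using exactness, the bound on $R_n$ and the law of large numbers. The result is $(\hat h(\lambda)-\hat h(\lambda'))\langle\phi,\mathbf L^\epsilon\psi\rangle=0$.

Hence $\mathbf L^\epsilon$ preserves every $E_\lambda$, and $\langle\mathcal Lu,\mathbf L^\epsilon v\rangle=\langle\mathbf L^\epsilon u,\mathcal Lv\rangle$ for smooth $u,v$. Taking disjoint supports shows that $(\Delta_x-\Delta_y)k_\epsilon=0$ off the diagonal, and so everywhere by continuity. By (3),
$$\chi_1=2\epsilon\,\chi_2.\tag{5}$$
Two distinct values of $\epsilon$ give $\chi_1=\chi_2=0$.

**(c) implies (b) and (2).** The operator $K_\epsilon$ with kernel $k_\epsilon$ commutes with $\mathcal L$. So $K_\epsilon1=\kappa$ is constant, and $\mathbf L^\epsilon=\kappa-K_\epsilon$ preserves each $E_\lambda$. Its restriction $A_\lambda(\epsilon)$ to $E_\lambda$ is real analytic in $\epsilon>0$. For smooth $f$, Taylor expansion gives
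$$\langle\mathbf L^\epsilon f,f\rangle=\frac12\iint k_\epsilon(x,y)\big(f(x)-f(y)\big)^2d\mu\,d\mu\longrightarrow\frac{\langle\mathcal Lf,f\rangle}{\operatorname{vol}\mathcal M}\qquad(\epsilon\to0).$$
Thus $A_\lambda(\epsilon)\to(\lambda/\operatorname{vol}\mathcal M)\,\mathrm{Id}$. For $\lambda\ne\lambda'$, the analytic function $\det(A_\lambda\otimes\mathrm{Id}-\mathrm{Id}\otimes A_{\lambda'})$ is therefore not identically zero. So, outside a countable set of bandwidths, the spectra of the $A_\lambda(\epsilon)$ are pairwise disjoint. Fix such an $\epsilon$.

The operator $K_\epsilon$ is compact. It is strictly positive, because the Gaussian has a positive Fourier transform. Hence the eigenvalues of $\mathbf L^\epsilon$ are isolated, lie below $\kappa$, and accumulate only at $\kappa$.

Define $g=\hat h(\lambda)$ on the spectrum of $A_\lambda(\epsilon)$, and $g(\kappa)=0$. Since $\hat h(\lambda)\to0$, this function is continuous on the spectrum of $\mathbf L^\epsilon$ and extends continuously to $\mathbb R$. It satisfies $g(\mathbf L^\epsilon)=\mathbf h(\mathcal L)$, so $\epsilon$ is exact. This proves (b), which implies (a).

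For a bandlimited filter, $g$ is nonzero at only finitely many points of the spectrum, all isolated. We can then take $g\in C_c^\infty$, and (4) gives (2). For signals in a fixed band, interpolate the finitely many relevant values by a polynomial, and apply (4) after cutting it off outside $[0,2k_0]$.

The remaining assertions follow from the next lemma. Let $\mathcal P_k$ denote the restrictions to $\mathcal M$ of polynomials of degree at most $k$.

**Lemma 1.** *If (1) holds, then $\mathcal M$ lies on a sphere and is real analytic, $\mathcal L\mathcal P_k\subset\mathcal P_k$, and all eigenfunctions are polynomial. The entries of $H$ lie in $\mathcal P_1$, and those of $\Pi$ lie in $\mathcal P_2$.*

*Proof.* Place the origin at the center of mass. We have $\int H\,d\mu=0$ and $\int\langle H_y,y\rangle\,d\mu=-d$. Integrating $\chi_2=0$ in $y$ gives $\frac12\Delta|x|^2=\langle H_x,x\rangle+d=0$. So $|x|$ is constant.

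The kernel $(1+\langle x,y\rangle)^k$ is now a function of $\rho$, so its operator commutes with $\mathcal L$. The kernel equals $\sum_{|\alpha|\le k}c_\alpha x^\alpha y^\alpha$ with all $c_\alpha>0$, so the range of the operator is $\mathcal P_k$. Hence $\mathcal P_k$ is invariant under $\mathcal L$, and thus under the projection onto each $E_\lambda$. Polynomials are dense and $E_\lambda$ is finite dimensional, so $E_\lambda$ consists of polynomials.

Next, $H_i=\Delta x_i\in\mathcal P_1$ and $2\Pi_{ij}=\Delta(x_ix_j)-x_i\Delta x_j-x_j\Delta x_i\in\mathcal P_2$. The columns of $\Pi$ are thus polynomial vector fields spanning the tangent spaces. Composing the flows of $d$ of them gives local analytic parametrizations of $\mathcal M$. ∎

### A.2. Proof of Theorem 2

The space $\mathcal J$ is closed under $S\circ T=(ST+TS)/2$. It is therefore also closed under $(S,T)\mapsto TST=2T\circ(T\circ S)-T^2\circ S$.

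On $\Sigma$, the quantity $\langle Sx,Tx\rangle=\langle(S\circ T)x,x\rangle$ does not depend on $x$, and it defines an inner product on $\mathcal J$. Let $(S_\alpha)$ be an orthonormal basis. The vectors $S_\alpha x$ are orthonormal, and they are half the gradients of the defining equations. So $\Sigma$ is a submanifold with normal frame $(S_\alpha x)$. It is compact because $\mathrm{Id}\in\mathcal J$.

For $x,y\in\Sigma$ and $z=x-y$, we have $\langle S_\alpha x,z\rangle=\frac12\langle S_\alpha z,z\rangle$. Hence
$$|\Pi_xz|^2=|z|^2-\tfrac14\sum_\alpha\langle S_\alpha z,z\rangle^2=|\Pi_yz|^2.$$

For $S\in\mathcal J$, the identity $\Delta\langle Sx,x\rangle=0$ gives
$$-\langle H_x,Sx\rangle=\operatorname{tr}(S\Pi_x)=\operatorname{tr}S-\sum_\alpha\langle S_\alpha SS_\alpha x,x\rangle.\tag{6}$$
The right side is constant on $\Sigma$. So $H_x=Bx$ for a fixed $B\in\mathcal J$, and $\chi_2=\langle Bx,x\rangle-\langle By,y\rangle=0$. Theorem 1 now applies. ∎

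### A.3. Proof of Theorem 3

One direction is Theorem 2. For the other, let $\mathcal M$ be exact. Regularity is an open condition, by semicontinuity of dimension, so we may work on a connected open set $U$ of regular points. At $x\in U$, let $I=(q_1,\dots,q_c)\subset\mathbb C[v]$. Write $\partial_e$ for a directional derivative.

**Lemma 2.** *Let $a_\alpha$ and $a_{\alpha\beta}=a_{\beta\alpha}$ be polynomials.*

*(i) If $\sum a_\alpha\,\partial_eq_\alpha\in I$ for all $e$, then all $a_\alpha\in I$.*

*(ii) If $\sum a_\alpha q_\alpha\in I^2$, then all $a_\alpha\in I$.*

*(iii) If $\partial_e\sum a_{\alpha\beta}q_\alpha q_\beta\in I^2$ for all $e$, then all $a_{\alpha\beta}\in I$.*

*Proof.* Each component of $\{q=0\}$ has dimension at least $d-c$. By regularity, the $dq_\alpha$ are independent at its general point. So $I$ is a generically reduced complete intersection, and it is radical by the unmixedness theorem.

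In (i), the $a_\alpha$ vanish at the general point of each component, so they lie in $I$. Differentiating the hypothesis of (ii) gives that of (i). In (iii), we get $\sum_\alpha q_\alpha\big(\sum_\beta a_{\alpha\beta}\partial_eq_\beta\big)\in I^2$, and we apply (ii) and then (i). ∎

We also use that $I$ contains no nonzero polynomial of degree at most one. Representations of real polynomials in $I$ or $I^2$ can be chosen real, by taking real parts.

**Step 1: the cubic form lies in $I$.** Let $C(v)=(\nabla_v\mathrm{II})(v,v)$. For a unit speed geodesic $\gamma$, put $a(s)=|\mathrm{II}(\gamma',\gamma')|^2$, so that $a'=2\langle\mathrm{II},C\rangle$. The component of $\gamma(s+t)-\gamma(s)$ normal to $\mathcal M$ at $\gamma(s)$ is $\frac{t^2}2\mathrm{II}+\frac{t^3}6C+O(t^4)$. Its squared length is
$$r(s,t)=\tfrac14t^4a(s)+\tfrac1{12}t^5a'(s)+O(t^6).\tag{7}$$
The identity $\chi_1=0$ says that $r(s,t)=r(s+t,-t)$. Comparing the coefficients of $t^5$ gives $a'/12=a'/6$, so $a'=0$.

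Let $(\nu_\alpha)$ be an orthonormal normal frame of $\mathcal M$ in the sphere. Then $\mathrm{II}(v,v)=-|v|^2x+\sum q_\alpha(v)\nu_\alpha$ and $C=\sum C_\alpha\nu_\alpha$. We have shown that $\sum C_\alpha q_\alpha=0$. By Lemma 2(ii), every $C_\alpha$ lies in $I$.

**Step 2: $\mathcal M$ lies on $c$ quadrics.** Let $V_x^j$ be the space of real symmetric matrices $S$ such that $\langle Sy,y\rangle=O(|y-x|^j)$ for $y\in\mathcal M$. For $S\in V_x^j$, the Taylor term of degree $j$ is a well-defined form $G$ on $T_x\mathcal M$. We use the following rule.

> (D) If $S(x)\in V_x^j$ depends smoothly on $x$ and has degree $j$ term $G$, then $\partial_eS\in V_x^{j-1}$, with degree $j-1$ term $-\partial_eG$.

It follows by differentiating $\langle S(x)y,y\rangle=G_x(y-x)+O(|y-x|^{j+1})$ with respect to $x$ in local coordinates.

Near $x$, write points of $\mathcal M$ as $y=\langle x,y\rangle(x+v+\sum w_\alpha\nu_\alpha)$ with $v\in T_x\mathcal M$. Expanding geodesics gives
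$$w_\alpha=\tfrac12q_\alpha(v)+\tfrac16C_\alpha(v)+O(|v|^4).$$
The expressions $\langle Sy,y\rangle/\langle x,y\rangle^2$ are exactly the polynomials of degree at most two in $(v,w)$. Those with $S\in V_x^3$ are
$$\sum t_\alpha\big(w_\alpha-\tfrac12q_\alpha(v)\big)+\sum\ell_\alpha(v)w_\alpha+\sum b_{\alpha\beta}w_\alpha w_\beta,$$
where $t_\alpha=2\langle Sx,\nu_\alpha\rangle$, the $\ell_\alpha$ are linear and $b$ is symmetric.

*Order three.* The cubic term is $\frac16\sum t_\alpha C_\alpha+\frac12\sum\ell_\alpha q_\alpha$. By Step 1 and Lemma 2(ii), for each $t$ exactly one $\ell$ makes it vanish. So $V_x^4$ is parametrized by $(t,b)$. Its dimension is constant, so $V^4$ is a smooth bundle over $U$.

*Order four.* Let $G$ be the quartic term of an element of $V_x^4$, and extend that element to a smooth section. Every cubic term above lies in $I$, so (D) gives $\partial_eG\in I$ for all $e$. By Euler's identity, $G=\sum a_\alpha q_\alpha$, and Lemma 2(i) gives $G\in I^2$.

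Thus $G$ is a constant combination of the products $q_\alpha q_\beta$, which are linearly independent by Lemma 2(iii). Changing $b$ by $b'$ changes $G$ by $\frac14\sum b'_{\alpha\beta}q_\alpha q_\beta$. So for each $t$, exactly one $b$ gives $G=0$. Hence $V^5$ is a smooth bundle of rank $c$, parametrized by $t$.

*Order five.* Let $G$ be the quintic term of a section of $V^5$. By (D) and the previous case, $\partial_eG\in I^2$ for all $e$. By Euler's identity, $G=\sum a_{\alpha\beta}q_\alpha q_\beta$ with linear $a_{\alpha\beta}$. Lemma 2(iii) gives $G=0$.

By (D), derivatives of sections of $V^5$ are therefore again sections of $V^5$. So $V_x^5=V$ does not depend on $x\in U$. The forms in $V$ vanish on $U$, and hence on $\mathcal M$ by analyticity (Lemma 1). Conversely, every quadratic form that vanishes on $\mathcal M$ belongs to $V$. For $x\in U$, the map $S\mapsto Sx$ identifies $V$ with the normal space of $\mathcal M$ in the sphere.

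**Step 3: the quadrics give a Jordan algebra.** Take a basis $(S_\alpha)$ of $V$ and write $S_\alpha[z]=\langle S_\alpha z,z\rangle$. On $U$, let $M_{\alpha\beta}(x)=\langle S_\alpha x,S_\beta x\rangle$, with inverse matrix $M^{\alpha\beta}(x)$. For $z=x-y$,
$$|z|^2-|\Pi_xz|^2=\tfrac14|z|^4+\tfrac14\sum M^{\alpha\beta}(x)S_\alpha[z]S_\beta[z].$$
So $\chi_1=0$ gives $\sum\big(M^{\alpha\beta}(x)-M^{\alpha\beta}(y)\big)S_\alpha[z]S_\beta[z]=0$. Letting $y\to x$ in a tangent direction $v$, we obtain
$$\sum(\partial_vM^{\alpha\beta})\,S_\alpha[v]\,S_\beta[v]=0.$$
The forms $S_\alpha[v]=-\langle S_\alpha x,\mathrm{II}(v,v)\rangle$ are a basis of the span of the $q_\alpha$. By Lemma 2(iii), the linear forms $\partial_vM^{\alpha\beta}$ vanish.

Hence $M_{\alpha\beta}$ is constant on $U$, and $S_\alpha\circ S_\beta-M_{\alpha\beta}\mathrm{Id}\in V$. So $\mathcal J=V+\mathbb R\,\mathrm{Id}$ is closed under squaring. For $x_0\in U$, the corresponding set $\Sigma$ contains $\mathcal M$ and is a manifold of dimension $N-c-1=d$. Since $\mathcal M$ is compact and connected, it is a component of $\Sigma$. ∎

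### A.4. Proof of Theorem 4

**Hypersurfaces.** Take $x=\gamma(t)$ and $y=\gamma(-t)$ on a geodesic with $\gamma'(0)=v$. By (7), which holds on any submanifold, $\chi_1=O(t^4)$. Expanding $\chi_2$ and differentiating $\langle H,\gamma'\rangle=0$ twice gives
$$\chi_2=t^3\big(2\langle H'',\gamma'\rangle+\tfrac23\langle H,\gamma'''\rangle\big)+O(t^4)=-\tfrac43t^3\big(3\langle H',\gamma''\rangle+\langle H,\gamma'''\rangle\big)+O(t^4).$$
One exact bandwidth gives (5), so the coefficient of $t^3$ vanishes. With shape operator $A$ and $m=\operatorname{tr}A$, this means
$$3\langle\nabla m,v\rangle\langle Av,v\rangle+m\langle(\nabla_vA)v,v\rangle=0.$$
Taking the Laplacian in $v$ and using the Codazzi equation gives $(A+m\,\mathrm{Id})\nabla m=0$.

On the nonempty open set where $A$ is definite, we get $\nabla m=0$, and then $\nabla A=0$. The principal curvatures are constant on each component of this set, so the component is closed and equals $\mathcal M$. For $d=1$ this gives a circle. For $d\ge2$ the sectional curvatures are positive, so the parallel tensor $A$ has a single eigenvalue, and $\mathcal M$ is a sphere. This proves (i).

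**Sufficiency in (ii).** Suppose that the symmetry group acts transitively. Its identity component then acts either by translations on a circle or flat torus, or as $SO(3)$ on a round sphere or projective plane. Invariant kernels are diagonal in the Fourier or spherical harmonic basis, so they commute with $\mathcal L$. By (3), the identities (1) hold.

**Necessity for curves.** In arc length, $\chi_2=0$ is the wave equation for $\rho$. Thus $\rho(s,t)=a(s-t)+b(s+t)$, and $\rho(s,s)=0$ forces $b$ to be constant. Shifts of arc length therefore preserve Euclidean distances, so they extend to isometries of $\mathbb R^N$.

For surfaces, we first determine the intrinsic geometry.

**Lemma 3.** *An exact surface has constant Gaussian curvature $\mathsf K$.*

*Proof.* By Lemma 1, $\mathcal L$ is induced by the ambient operator $-\sum\Pi_{ij}\partial_i\partial_j-\sum H_i\partial_i$, with $\deg\Pi_{ij}\le2$ and $\deg H_i\le1$. On polynomials of degree at most $k$, with the $\ell^1$ norm on coefficients, this operator has norm $O(k^2)$. So the eigenvalues of $\mathcal L$ on $\mathcal P_k$ are $O(k^2)$, and Weyl's law gives $\dim\mathcal P_k=O(k^2)$.

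The Zariski closure of $\mathcal M$ in $\mathbb C^N$ therefore has dimension two. It is irreducible, because $\mathcal M$ is connected and analytic. Let $X$ be the normalization of its projective closure.

The second fundamental form is obtained by differentiating $\Pi$, so $\mathsf K$ is a polynomial by the Gauss equation. Suppose that it is not constant. Then it has a pole along some curve $D\subset X$, and so does some coordinate function. Let $x_1$ have the pole of largest order $e\ge1$ along $D$.

All ratios $x_j/x_1$ are holomorphic at a general point of $D$. Normalization is a finite map, so one of them, say $s=x_2/x_1$, is nonconstant on $D$. Thus $t=x_1^{-1/e}$ and $s$ are holomorphic coordinates near a general point of $D=\{t=0\}$.

The inverse metric $\Gamma(a,b)=\sum\Pi_{ij}\,\partial_ia\,\partial_jb$ extends rationally to $X$ and is generically nondegenerate. Its curvature is still $\mathsf K$, since this is a rational identity that holds on $\mathcal M$. We compute
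$$\Gamma(\log t,\log t)=\frac{\Pi_{11}}{e^2x_1^2},\qquad\Gamma(\log t,s)=\frac{s\Pi_{11}-\Pi_{12}}{e\,x_1^2},\qquad\Gamma(s,s)=\frac{\Pi_{22}-2s\Pi_{12}+s^2\Pi_{11}}{x_1^2}.$$
All three are holomorphic, because $\deg\Pi_{ij}\le2$. So $\Gamma$ is a quadratic expression in the fields $t\partial_t$ and $\partial_s$, with holomorphic coefficients.

Near a general point of $D$, a nonzero meromorphic function is a power of $t$ times a unit. Factor the largest power of $t$ out of $\Gamma$, and make one diagonal coefficient a unit by a constant change of frame. Then complete the square and replace $t$ by $\sqrt t$. This gives $\Gamma=Y_1\otimes Y_1+Y_2\otimes Y_2$, where $Y_i=a_i\,t\partial_t+b_i\,\partial_s$ with $a_i,b_i$ holomorphic.

The area form is $t^mu\,(dt/t)\wedge ds$ for an integer $m$ and a unit $u$. Hence
$$\operatorname{div}Y_i=t\partial_ta_i+\partial_sb_i+ma_i+Y_i(u)/u$$
is holomorphic. For any orthonormal frame of a surface,
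$$\mathsf K=-\sum_{i=1}^2\big(Y_i(\operatorname{div}Y_i)+(\operatorname{div}Y_i)^2\big).$$
So $\mathsf K$ has no pole along $D$, a contradiction. ∎

**Necessity for surfaces.** Lift $\rho$ to the universal cover $\widetilde{\mathcal M}$, which is a sphere, a plane or a hyperbolic plane by Lemma 3. Let $\mathcal G$ be its group of translations in the flat case, and its group of orientation-preserving isometries otherwise. Fix $\tau\in\mathcal G$ and put
$$\rho'(x,y)=\rho(\tau x,\tau y),\qquad\delta=\rho'-\rho.$$
We show that $\delta=0$. Otherwise, by analyticity, there is a smallest $k$ for which the degree $k$ Taylor term $T$ of $\delta$ along the diagonal is not identically zero. This term is a symmetric tensor field, and $k$ is even because $\delta$ is symmetric.

Take normal coordinates at an arbitrary point, and write $x=p-v/2$ and $y=p+v/2$. Then $\delta=T(p,v)+O(|v|^{k+2})$. Put $T_i(v)=\partial_{p_i}T(0,v)$; these are the components of $\nabla T$. Both $\rho$ and $\rho'$ satisfy $\chi_1=\chi_2=0$ in the form (3), and both equal $\frac12\mathrm{dist}^2+O(\mathrm{dist}^4)$.

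Subtracting the two equations $\chi_1=0$ gives
$$\langle\nabla_x\delta,\nabla_x(\rho+\rho')\rangle=\langle\nabla_y\delta,\nabla_y(\rho+\rho')\rangle.$$
At $p=0$, the two gradients of $\rho+\rho'$ are $-2v+O(|v|^3)$ and $2v+O(|v|^3)$. Also $\partial_x+\partial_y=\partial_p$. The terms of degree $k+1$ therefore give
$$v_1T_1+v_2T_2=0.\tag{8}$$

Next write $\Delta=g^{ij}\partial_i\partial_j+b^i\partial_i$. At $p=0$ we have $y=-x$, so $g^{ij}(x)-g^{ij}(y)=O(|v|^3)$ and $b^i(x)+b^i(y)=O(|v|^2)$. It follows that $(\Delta_x-\Delta_y)\delta=-2\sum_i\partial_{v_i}T_i+O(|v|^{k+1})$. Hence
$$\partial_{v_1}T_1+\partial_{v_2}T_2=0.\tag{9}$$

By (8), $(T_1,T_2)=a(v)\,(-v_2,v_1)$ for a homogeneous polynomial $a$ of degree $k-1$. By (9), $a$ is rotation invariant. Its degree is odd, so $a=0$. Therefore $T$ is parallel. In the flat case it has constant coefficients, and otherwise it is a constant multiple of $|v|^k$. In both cases it is invariant under $\tau$.

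For a unit vector $u$ at $x$, let $\rho_k(u)$ be the $k$th Taylor coefficient of $t\mapsto\rho(x,\exp_xtu)$. This function is bounded, because it descends to the unit tangent bundle of $\mathcal M$. We have $T=\rho_k\circ d\tau-\rho_k$, so
$$jT=\rho_k\circ d\tau^j-\rho_k\qquad\text{for all }j\ge1.$$
Boundedness forces $T=0$, a contradiction.

Every $\tau\in\mathcal G$ thus preserves the Euclidean distances between image points. It therefore induces an isometry of $\mathbb R^N$ that preserves $\mathcal M$. Since $\mathcal G$ is transitive on $\widetilde{\mathcal M}$, these isometries act transitively on $\mathcal M$. ∎
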